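# The Optimal Average Sensitivity of Hierarchical $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The average sensitivity of a clustering algorithm is the expected change in its output when a random data point is deleted. For hierarchical $k$-median, Li, He, Bai and Peng (ICML 2025) state a bound of $O(k\ln n/\varepsilon)$ at level $k$, with a loss of $(1+\varepsilon)^k$ on the tree into which the data is embedded. We determine the optimal trade-off. For $(1+\varepsilon)$-approximation on such trees, the total sensitivity of the $j$ worst levels among the first $K$ is $\Theta(K(\log 2j+1/\varepsilon))$. The first term is necessary for every approximation ratio, even on the line. At the Euclidean ratio $O(d\log\Lambda)$, the worst of the first $K$ levels therefore has optimal sensitivity $\Theta(K)$, while the optimal mean over these levels is only $\Theta(\log K)$. We also show that an adversarial deletion need change all $n$ levels together by only $\Theta(n\log n)$.

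## 1 Introduction

*Hierarchical clustering* describes a dataset at all resolutions through one nested family of partitions. In the *hierarchical $k$-median problem* (Plaxton, 2006; Lin et al., 2010), the partition into $k$ clusters must approximate the best $k$-median solution for every $k$. For $n$ points in $\{0,\dots,\Lambda\}^d$, Cohen-Addad et al. (2021) obtain the expected ratio $O(d\log\Lambda)$. They embed the points into a random tree, called a 2-RHST, on which greedy selection is optimal at every level.

Data is often incomplete, so a hierarchy should also survive the loss of a point. This is measured by *average sensitivity* (Varma & Yoshida, 2021; Peng & Yoshida, 2020). We write $\beta_k$ for the expected symmetric difference between the level-$k$ partitions before and after a random deletion. Li et al. (2025) showed that greedy selection can have $\beta_2=\Omega(n)$. For a randomized variant, they state the ratio $O(d\log\Lambda\cdot(1+\varepsilon)^k)$ and the bound $\beta_k=O(k\ln n/\varepsilon)$.

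Their lower bounds concern particular algorithms, which leaves open what is possible in general. A second question is specific to hierarchies: even if each level is unstable on some input, can one input force many levels to be unstable?

### 1.1 Our Results

We answer both questions. Logarithms are to base 2.

**Theorem 1.1.** *Let $0<\varepsilon\le1$, $K\ge8$ and $1\le j\le K$. Among $(1+\varepsilon)$-approximation algorithms on 2-RHSTs, the best possible worst-case value of*
$$\max_{J\subseteq[K],\ |J|\le j}\ \sum_{k\in J}\beta_k$$
*is $\Theta\big(K(\log 2j+1/\varepsilon)\big)$. One algorithm attains this for all $K$ and $j$.*

Our contributions are the following.

(1) We give an algorithm attaining the upper bound (Section 3). In Euclidean space it has ratio $O(d\log\Lambda)$, sensitivity $O(k)$ at every level $k$, and mean sensitivity $O(\log K)$ over the first $K$ levels. On every input, 99% of these levels thus have sensitivity $O(\log K)$.

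(2) We prove matching lower bounds for all randomized algorithms (Section 4). The bound $\Omega(K\log 2j)$ holds on the line for every approximation ratio.

(3) We show that the optimal total change of $j$ levels under a worst-case deletion is $\Theta(n\log 2j)$, again at ratio $O(d\log\Lambda)$. In arbitrary metrics, this yields an $O(\log n)$-approximation whose mean sensitivity over all levels is $O(\log^2n)$ (Section 5).

We do not improve the embedding. Whether logarithmic mean sensitivity is compatible with a constant ratio outside trees remains open.

**Comparison to the work of Li et al. (2025).** To keep the ratio $O(d\log\Lambda)$ on the first $K$ levels, their guarantee requires $\varepsilon=O(1/K)$. At that ratio the bounds are as follows.

| | Worst of the first $K$ levels | Mean over the first $K$ levels |
|---|---|---|
| Li et al., as stated | $O(K^2\log n)$ | $O(K^2\log n)$ |
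| Our algorithm | $O(K)$ | $O(\log K)$ |
| Every algorithm | $\Omega(K)$ | $\Omega(\log K)$ |

Summing even optimal single-level bounds gives a mean of $O(K)$, so the last column needs an argument across levels. Section 4.3 also shows that the $(1+\varepsilon)^k$ inequality behind their utility guarantee fails on some 2-RHSTs. We do not rely on it.

### 1.2 Other Related Work

**Average Sensitivity of Clustering.** The closest general lower bound is due to Yoshida & Ito (2022), who consider one value of $k$ and the total variation distance between center sets. They show that $D^\ell$-sampling is stable, and prove an $\Omega(k/n)$ lower bound by deleting one of $k$ isolated points. We borrow their use of isolated points. Their bound does not say how many points change cluster. Hara et al. (2024) study hierarchies built from sparsest cuts.

**Consistent Clustering.** Lattanzi & Vassilvitskii (2017), Fichtenberger et al. (2021) and Fan (2026) bound the number of centers changed by updates. Gadekar et al. (2026) limit reassignments relative to a given earlier clustering. These works fix $k$, and their algorithms may consult the previous solution.

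**Techniques.** Our algorithms use several known devices: exponential noise, as in private selection (McKenna & Sheldon, 2020); random thresholds (Kumabe & Yoshida, 2022); and minimum-label representatives (Broder, 1997; Cohen, 1997). Our utility proof builds on the optimality of greedy selection on trees (Cohen-Addad et al., 2021).

## 2 Preliminaries

**Hierarchical $k$-Median.** A solution for an $n$-point set $P$ consists of centers $c_1,\dots,c_n$ and partitions $\mathcal P_1,\dots,\mathcal P_n$. The partition $\mathcal P_k$ has $k$ nonempty clusters, served by $c_1,\dots,c_k$ respectively. It arises from $\mathcal P_{k-1}$ by splitting one cluster in two. For $k>n$ we put $\mathcal P_k=\mathcal P_n$.

Let $\mathrm{COST}_k$ be the total distance from the points to the centers serving them at level $k$. Let $\mathrm{OPT}(P,k)$ be the optimal $k$-median cost. An algorithm is an *$\alpha$-approximation* if $\mathbb E[\mathrm{COST}_k]\le\alpha\,\mathrm{OPT}(P,k)$ for all $P$ and $k$. Centers are input points, except that in Euclidean space they may be arbitrary. This affects the optimum by a factor of at most 2.

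**Average Sensitivity.** For two partitions, padded with empty clusters as needed, let
$$|\mathcal P\triangle\mathcal Q|=\min_\pi\sum_i|P_i\triangle Q_{\pi(i)}|,$$
where $\pi$ ranges over bijections. This distance satisfies the triangle inequality and does not increase when both partitions are restricted to a subset. For partitions of the same set $X$, it equals $2\big(|X|-\max_\pi\sum_i|P_i\cap Q_{\pi(i)}|\big)$. In particular, it is at most $2s$ if they agree after $s$ points are discarded.

Let $d_{\rm EM}$ be the corresponding earth mover's distance, that is, the least expected distance over all couplings. With $\mathcal P_k^x$ denoting the output on $P\setminus\{x\}$, define
$$\beta_k(P)=\frac1n\sum_{x\in P}d_{\rm EM}(\mathcal P_k,\mathcal P^x_k).$$

The *size* of a split is the number of points in its smaller part.

**Lemma 2.1.** *In a hierarchy on at most $n$ points, any $j\ge1$ splits have total size at most $n(1+\ln j)$.*

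*Proof.* Suppose $i$ splits have size at least $t$. The clusters with at least $t$ points form a rooted tree with at least $i$ branching nodes. Its leaves are disjoint and number more than $i$, so $t\le n/i$. Hence the $i$-th largest split has size at most $n/i$. Sum over $i\le j$. ∎

**Trees.** After scaling, a *2-RHST* is a rooted tree whose leaves all have height 0, and in which the edge above a node of height $h$ has length $2^{h-1}$. Two leaves whose lowest common ancestor has height $h$ are at distance $2^h-1$. The tree and a left-to-right order of children are fixed, and the input $P$ is a set of leaves. Every node counts as its own ancestor and descendant.

For a node $v$ of height $h(v)$, let $P_v$ be the set of input points below it, and let $n_v=|P_v|$. Call $v$ *occupied* if $n_v>0$. Its *weight* is $2^{h(v)}n_v$. For nonempty $S\subseteq P$,
$$\sum_{x\in P}\mathrm{DIST}(x,S)=\sum_{v:\,P_v\cap S=\emptyset}2^{h(v)}n_v.\tag{1}$$

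**The Quadtree Embedding.** A randomly shifted quadtree embeds the grid $\{0,\dots,\Lambda\}^d$, $\Lambda\ge2$, into a scaled 2-RHST, independently of the input. No distance decreases, and each distance grows by a factor $O(d\log\Lambda)$ in expectation (see Cohen-Addad et al., 2021). An $\alpha$-approximation on trees therefore gives an $O(\alpha d\log\Lambda)$-approximation on the grid. Sensitivity bounds carry over by using the same tree in both runs.

## 3 An Algorithm with Optimal Average Sensitivity

Deleting a point can free a center, after which every later split happens one level earlier. This is expensive at a level with a large split, but Lemma 2.1 says that large splits are rare. We design the algorithm so that a deletion causes little beyond such a shift.

For a set $U$ of occupied nodes, let $\langle U\rangle$ be the subtree formed by the root and all ancestors of nodes in $U$. We call its leaves the *tips* of $U$. Each point starts at its lowest ancestor in $\langle U\rangle$ and descends to a tip, always taking the rightmost child in $\langle U\rangle$. Let $\Pi(U)$ be the partition of the points by the tip they reach.

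Let $g(v)$ be the largest total weight of a path from $v$ down to a leaf. For occupied $v$,
$$2^{h(v)}n_v\le g(v)<2^{h(v)+1}n_v.\tag{2}$$

> **Algorithm 1.** Input: a set $P$ of leaves and $\varepsilon\in(0,1]$. Put $m=9/\varepsilon$.
>
> 1. Give each occupied node the *rank* $\kappa(v)=\lfloor m\ln g(v)+Z_v\rfloor$, where the $Z_v$ are independent exponential variables of mean 1.
> 2. List the occupied nodes by decreasing rank, breaking ties in preorder. Insert them in this order into an initially empty set $U$.
> 3. Let $U_k$ be the shortest prefix of the list with $k$ tips. Output $\mathcal P_k=\Pi(U_k)$.
> 4. The center of a tip is the leaf reached from it by always moving to the child that enters $\langle U\rangle$ first during Step 2.

**Theorem 3.1.** *Algorithm 1 is a $(1+\varepsilon)$-approximation on every 2-RHST. For every $P$, every $K$ and every nonempty $J\subseteq[K]$,*
$$\sum_{k\in J}\beta_k(P)=O\big(K(\log 2|J|+1/\varepsilon)\big).$$

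The algorithm runs in polynomial time. Taking $\varepsilon=1$ on the quadtree gives the following.

**Corollary 3.2.** *There is an $O(d\log\Lambda)$-approximation on $\{0,\dots,\Lambda\}^d$ with $\beta_k=O(k)$ for all $k$ and $\frac1K\sum_{k\le K}\beta_k=O(\log 2K)$ for all $K$.*

We first check that the output is a hierarchy.

**Lemma 3.3.** *Adding an occupied node $v$ to any set $U$ of occupied nodes either preserves both the number of tips and $\Pi(U)$, or adds one tip and splits one cluster into two nonempty parts.*

*Proof.* Assume $v\notin\langle U\rangle$, since otherwise nothing changes. Let $a$ be the lowest ancestor of $v$ in $\langle U\rangle$, and let $c$ be the child of $a$ toward $v$. If $a$ is a tip, then $v$ replaces it and receives the same points.

Otherwise, let $c'$ be the rightmost child of $a$ in $\langle U\rangle$, and let $z$ be the tip reached from $a$. There are two cases.

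- *Left split:* $c$ lies left of $c'$. Then $v$ receives exactly $P_c$.
- *Right split:* $c$ lies right of $c'$. Then $v$ receives all points whose descent previously started at or passed through $a$.

In both cases these points come from the cluster of $z$, which retains $P_z$. ∎

In particular, two nested sets with equally many tips give the same partition. When $v$ replaces a tip $a$, the path from $a$ to $v$ follows first-entering children, so the center is unchanged. Each split therefore adds one center and keeps the others.

### 3.1 Proof of Theorem 3.1: Sensitivity

We use the same variables $Z_v$ on $P$ and on $P\setminus\{x\}$, and mark the second run by a superscript $x$. Let $\Delta_x(v)=\kappa(v)-\kappa^x(v)$, with $\Delta_x(v)=\infty$ if $v$ becomes unoccupied. This *drop* is nonnegative, and it is zero unless $x\in P_v$.

The first lemma holds even after conditioning on the vector $\kappa$ of all ranks. We may thus apply it to nodes selected by the algorithm.

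**Lemma 3.4.** *If $n_v\ge2$, then $\sum_x\mathbb E[\Delta_x(v)\mid\kappa]\le4m$.*

*Proof.* Fix a path attaining $g(v)$, and let $\gamma_x$ be the contribution of $x\in P_v$ to its weight. Then $\sum_x\gamma_x=g(v)$ and $2^{h(v)}\le\gamma_x<2^{h(v)+1}$. Since $n_v\ge2$, we have $\gamma_x\le\frac23g(v)$. Also $g^x(v)\ge g(v)-\gamma_x$. Therefore
$$\delta_x:=m\ln\frac{g(v)}{g^x(v)}\le\frac{2m\gamma_x}{g(v)},\qquad\text{so}\qquad\sum_x\delta_x\le2m.$$

Let $\phi$ be the fractional part of $m\ln g(v)+Z_v$, so that $\Delta_x(v)=\lceil\delta_x-\phi\rceil$. Given $\kappa$, the density of $\phi$ is proportional to $e^{-t}$ on an interval $[a,1)$ with $a\ge0$. Hence $\Pr[\phi<t\mid\kappa]\le t/(1-e^{-1})\le2t$.

If $\delta_x<1$, the expected drop is $\Pr[\phi<\delta_x\mid\kappa]\le2\delta_x$. Otherwise the drop is at most $\lceil\delta_x\rceil\le2\delta_x$. Summing over $x$ proves the lemma. ∎

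The next lemma uses the tie-breaking rule. It is the reason that $\log 2|J|$ and $1/\varepsilon$ add rather than multiply.

**Lemma 3.5.** *The splits caused by the nodes of any one rank have total size at most $2n$.*

*Proof.* Let $U^+$ be the set of nodes of higher rank. We use the notation of Lemma 3.3.

In a left split, an already inserted node lies below $c'$. It follows $v$ in preorder, so it belongs to $U^+$. Thus $a\in\langle U^+\rangle$, while its child $c$ is not in $\langle U^+\rangle$. The nodes $c$ of different left splits are therefore incomparable, and the sets $P_c$ have total size at most $n$.

After a right split, the remaining nodes of this rank follow $v$ in preorder, so none lies below $c'$. No descent from above enters $c'$ any more. The part left at $z$ therefore stays a cluster until this rank is finished. Different right splits leave different clusters, so these parts also have total size at most $n$. ∎

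Level 1 and each level $k\ge n$ have sensitivity 1. We may thus assume $K<n$ and $1\notin J$.

We next represent each level $k\ge2$ by $k$ nodes. For a tip $z$ of $U_k$, let $b_z$ be its highest ancestor with no other tip below it. The *witness* of $z$ is the first descendant of $b_z$ in the list. It belongs to the prefix $U_k$, because $z$ does.

The set $W_k$ of witnesses consists of $k$ incomparable nodes of $U_k$. Hence $\Pi(W_k)=\mathcal P_k$. Write $C_k(w)$ for the cluster of $w\in W_k$.

For $k\le K$, each $b_z$ is a child of a branching node of $\langle U_K\rangle$. A tree with $K$ leaves has at most $2K-2$ such children, and $b_z$ determines the witness. Thus
$$W=\bigcup_{k=2}^KW_k\quad\text{satisfies}\quad|W|\le2K.\tag{3}$$

Let $s_k^x$ be the size of the split from $\mathcal P^x_{k-1}$ to $\mathcal P_k^x$.

**Lemma 3.6.** *There are sets $J(x,w)\subseteq\{k\in J:w\in W_k\}$, empty unless $\Delta_x(w)\ge1$, such that*
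$$\sum_{k\in J}|\mathcal P_k\triangle\mathcal P^x_k|\le|J|+2\sum_{w\in W}\ \sum_{k\in J(x,w)}\big(|C_k(w)|+s_k^x\big).\tag{4}$$
*Moreover, if $n_w\ge2$, then*
$$\sum_{k\in J(x,w)}s_k^x\le5n\,\Delta_x(w).\tag{5}$$

*Proof.* Let $u_k$ be the last node of $U_k$, and put $r_k=\kappa(u_k)$. Let $V_k$ consist of the nodes of the second list whose new rank exceeds $r_k$, together with those whose new rank equals $r_k$ and which do not follow $u_k$ in preorder.

Then $V_k$ is a prefix of the second list and a subset of $U_k$. It contains every node of $U_k$ with zero drop. At most one node of $W_k$ is an ancestor of $x$, so $V_k$ has $k$ or $k-1$ tips.

If $V_k$ has $k$ tips, then $\mathcal P_k^x$ is $\mathcal P_k$ with $x$ removed, and the distance is 1.

Otherwise exactly one witness $w\in W_k$ is missing from $V_k$, and we put $k$ into $J(x,w)$. In this case $\Pi(V_k)=\Pi(W_k\setminus\{w\})$. So $\mathcal P^x_{k-1}$ arises from $\mathcal P_k$ by merging $C_k(w)$ into another cluster and removing $x$. One further split gives $\mathcal P_k^x$. This proves (4).

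Every $k\in J(x,w)$ satisfies $\kappa^x(w)\le r_k\le\kappa(w)$. Let $k'$ be the largest element of $J(x,w)$, and consider any other element $k$. The node creating the $k$-th tip in the second run lies outside $V_k$. It lies in $V_{k'}$, which has $k'-1\ge k$ tips. Its new rank is therefore one of the $\Delta_x(w)+1$ integers in $[\kappa^x(w),\kappa(w)]$.

Applying Lemma 3.5 to the second run, and bounding $s^x_{k'}$ by $n$, the sum in (5) is at most $2n(\Delta_x(w)+1)+n\le5n\Delta_x(w)$. ∎

We now sum (4) over $x$ and take expectations given $\kappa$. The sets $W_k$ and $C_k(w)$ are functions of $\kappa$.

For each $w$, the expected number of points $x$ with $\Delta_x(w)\ge1$ is at most $4m$. This follows from Lemma 3.4 if $n_w\ge2$, and the number is 1 if $n_w=1$. Since $\sum_{w\in W_k}|C_k(w)|=n$, the cluster terms contribute at most $8mn|J|$.

For the split terms, consider $\sum_x\sum_{k\in J(x,w)}s_k^x$. If $n_w\ge2$, its expectation is at most $20mn$ by (5) and Lemma 3.4. If $n_w=1$, only one $x$ contributes, and Lemma 2.1 bounds the sum by $n(1+\ln|J|)$.

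Using (3) and dividing by $n$, we obtain
$$\sum_{k\in J}\beta_k(P)\le(1+8m)|J|+4K(20m+1+\ln|J|).$$
This proves the sensitivity bound. ∎

### 3.2 Proof of Theorem 3.1: Utility

Give each occupied internal node a *heavy child*, one that maximizes $g$. This divides the occupied nodes into $n$ heavy paths, whose top nodes we call *heads*. The value $g(v)$ is the weight of the heavy path from $v$ downward. Let $B$ be the set of heads other than the $k$ with the largest values of $g$. The root is not in $B$.

Consider any $k$ centers, and let $M$ be the set of their ancestors. Divide $M$ into $k$ downward paths, continuing into the heavy child whenever it belongs to $M$. These paths start at distinct heads, and each weighs at most the $g$-value of its head. By (1),
$$\mathrm{OPT}(P,k)\ge\sum_{u\in B}g(u).\tag{6}$$

Now let $M\supseteq\langle U_k\rangle$ be the set of ancestors of the algorithm's centers. Each point is served by a center below its lowest ancestor in $M$, and hence by a nearest center. Exactly $n-k$ heavy paths do not end in a center. Let $X$ contain the highest node outside $M$ on each of them. By (1),
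$$\mathrm{COST}_k=\sum_{b\in X}g(b).$$

We define a bijection $\psi:B\to X$ in three steps.

1. If $u\notin M$, put $\psi(u)=u$.
2. If $u\in M\setminus\langle U_k\rangle$, then $u$ lies strictly below a tip. It is the only child of its parent in $M$, and the first to enter $\langle U\rangle$. Let $\psi(u)$ be its heavy sibling, which lies in $X$ and is not a head.
3. The images so far are distinct. Match the remaining nodes $u\in B\cap\langle U_k\rangle$ arbitrarily to the rest of $X$. No node of $X$ belongs to $U_k$.

In Steps 2 and 3, some descendant $v$ of $u$ precedes $\psi(u)$ in the list. Then $\kappa(\psi(u))\le\kappa(v)$, which gives $g(\psi(u))\le g(v)e^{(1+Z_v)/m}$. Since $g(v)\le g(u)$, in all three cases
$$g(\psi(u))\le g(u)+\sum_{v\text{ below }u}g(v)\big(e^{(1+Z_v)/m}-1\big),$$
where the sum runs over the occupied descendants of $u$, including $u$.

By (2),
$$\sum_{v\text{ below }u}g(v)\le g(u)+\sum_{h<h(u)}2^{h+1}n_u\le3g(u).$$
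For $m\ge9$ we have $\mathbb E[e^{(1+Z_v)/m}]=e^{1/m}/(1-1/m)\le1+3/m$. Hence $\mathbb E[g(\psi(u))]\le(1+9/m)g(u)=(1+\varepsilon)g(u)$. Summing over $B$ and applying (6) completes the proof. ∎

## 4 Lower Bounds on the Average Sensitivity of All Algorithms

Neither of the next two theorems uses nestedness. They hold even if each level is computed separately.

### 4.1 Any Approximation Ratio

The *dyadic tree* is the binary 2-RHST whose leaves are $0,1,2,\dots$ from left to right. Two integers whose highest differing bit has value $b$ are at distance $2b-1$ in it. This is at least their distance on the line.

**Theorem 4.1.** *Let $\alpha\ge1$, $K\ge8$, $1\le j\le K$ and $n\ge4K$. Consider any $\alpha$-approximation on the line or on the dyadic tree. There are a set $P$ of between $n/4$ and $n$ integers in $[0,n^{O(\log2\alpha)}]$ and a set $J\subseteq[K]$ with $|J|\le j$ such that*
$$\sum_{k\in J}\beta_k(P)=\Omega(K\log 2j).$$
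*Moreover, some $x\in P$ satisfies $\sum_{k\in J}d_{\rm EM}(\mathcal P_k,\mathcal P_k^x)=\Omega(n\log 2j)$. The implied constants are absolute.*

The theorem covers ratios that grow with $\Lambda$. For $\alpha=\log^2n$, the instances have $\log\Lambda=O(\log n\log\log n)$. An $O(\log\Lambda)$-approximation is thus an $\alpha$-approximation on them for large $n$, and both bounds of Corollary 3.2 are optimal.

We first describe the instance. Let $R$ be the power of two with $128\alpha\le R<256\alpha$. Let $N=2^H$ be the largest power of two not exceeding $n/2$, so $N\ge K$. The *bulk* is
$$Y=\Big\{\sum_{l=0}^{H-1}\sigma_lR^l:\ \sigma_l\in\{0,1\}\Big\}.$$

For $0\le i\le H$, let $\mathcal B_i$ divide $Y$ into $2^i$ equal *blocks* according to the $i$ leading digits. Put $r_i=R^{H-i}$. In both metrics, blocks of $\mathcal B_i$ have diameter at most $2r_i/R$, and different blocks are at distance at least $r_i/2$. Also $|\mathcal B_i\triangle\mathcal B_{i+1}|=N$.

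The *outliers* are the points $4Nr_0\cdot l$ for $l=1,\dots,K-1$. They are at distance at least $3Nr_0$ from one another and from $Y$.

**Lemma 4.2.** *On an input consisting of $Y$ and $t$ outliers, level $k=t+2^i$ satisfies $\mathbb E\,\big|(\mathcal P_k|_Y)\triangle\mathcal B_i\big|\le N/4$.*

*Proof.* We claim that a $k$-clustering of cost $\gamma$, restricted to $Y$, is within distance $16\gamma/r_i$ of $\mathcal B_i$. The distance never exceeds $2N$, so assume $\gamma<Nr_i$. Then every outlier forms a cluster by itself, and $Y$ is divided into at most $2^i$ clusters.

Call a point of $Y$ *bad* if it is at distance at least $r_i/4$ from its center, and *good* otherwise. There are $b\le4\gamma/r_i$ bad points. The good points of any cluster lie in one block.

Suppose $f$ blocks are entirely bad, so that $fN/2^i\le b$. The good points of the other $2^i-f$ blocks occupy disjoint sets of clusters. Hence at most $f$ blocks have good points in more than one cluster. Discard those blocks and all bad points, at most $2b$ points in total. The two partitions now agree, so their distance is at most $4b$. This proves the claim.

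One center per block and per outlier gives $\mathrm{OPT}\le2Nr_i/R$. The expected distance is therefore at most $32\alpha N/R\le N/4$. ∎

*Proof of Theorem 4.1.* Let $L=2^q$ be the largest power of two not exceeding $\min\{j+1,K/4\}$. Then $q\ge1$ and $q=\Omega(\log 2j)$.

Order the outliers uniformly at random, and let $X_t$ be the first $t$ of them. For a fixed order, let $\mu_{k,t}$ be the distribution of the level-$k$ output on $Y\cup X_t$, restricted to $Y$.

Fix $k$ with $K-L<k\le K$. For $0\le i<q$, Lemma 4.2 gives
$$d_{\rm EM}(\mu_{k,k-2^i},\mu_{k,k-2^{i+1}})\ge N-\frac N4-\frac N4=\frac N2.$$
By the triangle inequality,
$$\sum_{t=k-L+1}^{k-1}d_{\rm EM}(\mu_{k,t},\mu_{k,t-1})\ge\frac{qN}2.$$

Sum over the $L$ values of $k$ and average over the order. Fewer than $2L$ values of $t$ occur, and each is at least $K/2$. For one of them, the set $J=\{k:K-L<k\le K,\ t<k<t+L\}$ satisfies
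$$\mathbb E\sum_{k\in J}d_{\rm EM}(\mu_{k,t},\mu_{k,t-1})\ge\frac{qN}4.$$
Note that $|J|\le L-1\le j$.

Fix a value of $X_t$ for which the conditional expectation is at least $qN/4$, and put $P=Y\cup X_t$. Given $X_t$, the set $X_{t-1}$ omits a uniformly random outlier. So some outlier causes a total change of at least $qN/4\ge qn/16$, and
$$\sum_{k\in J}\beta_k(P)\ge\frac t{N+t}\cdot\frac{qN}4\ge\frac{Kq}{16}.\qquad∎$$

### 4.2 Ratio $1+\varepsilon$

**Theorem 4.3.** *Let $0<\varepsilon\le1/64$, $K\ge2$ and $n\ge4K/\varepsilon$. There is a set $P$ of at most $n$ leaves of a 2-RHST on which every $(1+\varepsilon)$-approximation has $\beta_K(P)=\Omega(K/\varepsilon)$.*

*Proof.* Put $s=\lfloor1/(32\varepsilon)\rfloor\ge2$. Choose an integer $a\ge0$ such that $N=(2s-1)2^a$ lies in $(n/8,n/4]$. Choose an integer $H$ with $2^H\ge48n$, and put $u=2^{H+a}$.

The input has two *large groups* of $N$ points and $K-1$ *small groups* of $s$ points. Thus $|P|\le3N\le n$. The points of each group are siblings. The two large groups meet at height $H$, and every other pair of groups meets at height $H+a+1$. The resulting distances are $1$, $2^H-1$ and $2u-1$.

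Let $x$ belong to a small group. On both $P$ and $P\setminus\{x\}$, any $K$ centers miss some group. The points of a missed group pay at least

- $2su-n$, if it is a full small group;
- $(2s-1)u-n$, if it is a large group;
- $(2s-2)u-n$, if it is the small group that lost $x$.

Put $b=(2s-1)u$ for $P$, and $b=(2s-2)u$ for $P\setminus\{x\}$. In each case every clustering costs at least $b-n$, and the optimum is at most $b+n$. The expected excess of the algorithm's cost over $b-n$ is therefore at most $\varepsilon b+3n\le u/8$. Call the output *cheap* if this excess is less than $u/2$. By Markov's inequality, it is cheap with probability at least $3/4$.

A cheap clustering of $P$ has a center in every small group. The large groups then share at most one center, and a missed large group already accounts for cost $b-n$. Serving a point of a large group from a small group would add at least $2u-2^H\ge u$. Hence all $2N$ points of the large groups lie in one cluster.

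A cheap clustering of $P\setminus\{x\}$ misses only the group that lost $x$, so each other group has exactly one center. The large groups pay less than $u/2$ in total. Each of their points that is served from another group pays at least $2^{H-1}$, so there are fewer than $2^a\le N/3$ such points. No cluster therefore contains more than $4N/3$ points of the large groups.

Two such clusterings are at distance at least $2(2N-4N/3)=4N/3$. Under any coupling, both outputs are cheap with probability at least $1/2$. Thus
$$\beta_K(P)\ge\frac{(K-1)s}{3N}\cdot\frac{2N}3=\Omega(K/\varepsilon).\qquad∎$$

Theorems 3.1, 4.1 and 4.3 together prove Theorem 1.1. For $\varepsilon>1/64$, Theorem 4.1 alone gives the lower bound.

### 4.3 An Example for the Algorithm of Li et al.

In each round, their algorithm selects a center with probability proportional to $\exp(-\text{cost}/\lambda)$. Here $\lambda\ge\varepsilon C/(6\ln n)$, and $C$ is the least cost attainable in that round. Their utility analysis asserts that, with high probability, the first $k$ centers are within $(1+\varepsilon)^k$ of the optimum on the tree.

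Fix $\varepsilon>0$ and $k\ge2+12/\varepsilon$. Take a root with $k$ children. Place a single point below each of $k-1$ children, and a group of $n-k+1$ sibling leaves below the last. Let the distance across the root be $D\ge n^2$. The optimum at level $k$ is at most $n$.

The first center lies in the group with probability $1-O(k/n)$. In the second round, $C\ge(k-2)D$ and every candidate has cost at most $C+D$. The selection weights thus differ by a factor of at most $e^{D/\lambda}\le\sqrt n$, so the second center lies in the group with probability $1-O(k/\sqrt n)$.

Some isolated point then has no center at level $k$, and the ratio is at least $n$. The asserted inequality therefore fails on this tree for large $n$.

## 5 Worst-Case Deletions and General Metrics

We now match the second bound of Theorem 4.1, at a constant ratio on trees.

> **Algorithm 2.** Input: a set $P$ of leaves.
>
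> 1. Give the points independent uniform labels in $[0,1]$. Let $\mathrm{rep}(v)$ be the point of $P_v$ with the least label.
> 2. Call an occupied non-root node a *cut node* if its representative differs from its parent's.
> 3. Draw $\xi$ uniformly from $[0,1)$. List the cut nodes by decreasing rank $h(v)+\lfloor\log n_v+\xi\rfloor$, breaking ties in preorder.
> 4. At level $k$, select the root and the first $k-1$ cut nodes. Serve each point by the representative of its lowest selected ancestor.

Every point other than the root's representative represents exactly one cut node, and selected representatives serve themselves. So the output is a hierarchy.

**Theorem 5.1.** *Algorithm 2 is an 8-approximation on every 2-RHST. For every $y\in P$ and every nonempty $J\subseteq[n]$, two runs with the same labels and the same $\xi$ satisfy*
$$\mathbb E\sum_{k\in J}|\mathcal P_k\triangle\mathcal P_k^y|=O(n\log 2|J|).$$

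**Corollary 5.2.** *In arbitrary metrics, there is a polynomial-time $O(\log n)$-approximation with $\frac1n\sum_{k=1}^n\beta_k=O(\log^2n)$.*

By Theorem 4.1, the corollary is within a factor $O(\log n)$ of optimal.

### 5.1 Proof of Theorem 5.1: Sensitivity

Call a node *altered* if it is a cut node in exactly one run, or in both with different ranks. Let $r$ be the number of altered nodes, and let $\sigma$ be the sum of their sizes $n_v$.

Let $v_0=y,v_1,\dots$ be the ancestors of $y$. Put $n_i=n_{v_i}$ and $p_i=1/n_{i-1}-1/n_i$. Only children of nodes $v_i$ with $n_i>n_{i-1}$ can be altered. For such an $i$, this requires one of two events.

- The point $y$ represents $v_i$, and the second least label in $P_{v_i}$ lies outside $P_{v_{i-1}}$. This has probability $\frac{n_i-n_{i-1}}{n_i(n_i-1)}\le p_i$. At most two children are altered, of total size at most $n_i$.
- The node $v_{i-1}$ is a cut node on $P$, and it becomes unoccupied or changes rank. This has probability at most $(1-\frac{n_{i-1}}{n_i})\frac2{n_{i-1}}=2p_i$. Among the children, only $v_{i-1}$ is altered.

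Summing over $i$ gives
$$\mathbb E[r]\le4\sum_ip_i\le4,\qquad\mathbb E[\sigma]\le4\sum_i\Big(1-\frac{n_{i-1}}{n_i}\Big)\le4\ln n.$$

The unaltered cut nodes have the same relative order in both runs. Let $\mathcal Q_l$ be the partition of $P\setminus\{y\}$ obtained by selecting the root and the first $l-1$ of them. Let $s_l$ be the size of the split creating $\mathcal Q_l$, or zero if there is none.

At a level $k<n$, unselecting the altered nodes in either run moves at most $\sigma$ points. On $P\setminus\{y\}$, it produces some $\mathcal Q_l$ with $k-r\le l\le k$. Hence
$$|\mathcal P_k\triangle\mathcal P_k^y|\le1+4\sigma+2\sum_{t=0}^{r-1}s_{k-t}.$$
This also holds for $k=n$, where the distance is 1.

Sum over $J$ and apply Lemma 2.1 for each $t$. The expectation is at most $|J|(1+16\ln n)+8n(1+\ln|J|)$. Since $|J|\ln n\le n(1+\ln|J|)$, the bound follows. ∎

### 5.2 Proof of Theorem 5.1: Utility

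Suppose $x$ is served by $c\ne x$, and let $b$ be the highest ancestor of $x$ that is not an ancestor of $c$. Then $b$ is an unselected cut node, and $\mathrm{DIST}(x,c)<2^{h(b)+1}$. So $\mathrm{COST}_k$ is at most twice the total weight of the unselected cut nodes. Ranks determine weights up to a factor 2, so this total is at most twice that left by any other choice of $k-1$ cut nodes.

Fix an optimal clustering, and let $O_x$ be the cluster of $x$. Let $F$ contain the point of least label in each cluster. Exactly $k-1$ cut nodes are represented by points of $F$. Given $\mathrm{rep}(v)=x$, the probability that $x\notin F$ is $|O_x\setminus P_v|/|O_x\cup P_v|$. Therefore
$$\begin{aligned}
\mathbb E[\mathrm{COST}_k]&\le4\sum_{v\text{ occupied}}2^{h(v)}n_v\Pr[\mathrm{rep}(v)\notin F]
\le4\sum_x\ \sum_{v:\,x\in P_v}2^{h(v)}\frac{|O_x\setminus P_v|}{|O_x|}\\
&=4\sum_x\frac1{|O_x|}\sum_{x'\in O_x}\mathrm{DIST}(x,x')\le8\,\mathrm{OPT}(P,k).
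\end{aligned}$$
The last step is the triangle inequality through the optimal center. ∎

### 5.3 Proof of Corollary 5.2

We use the embedding of Fakcharoenphol et al. (2004). Order $P$ uniformly at random and draw $\rho$ uniformly from $[1,2)$. Let $\ell_i(x)$ be the first point in the order within distance $\rho2^i$ of $x$. For $x\ne x'$, let $i(x,x')$ be the largest $i$ with $\ell_i(x)\ne\ell_i(x')$. Then $\mathrm{DIST}(x,x')\le2^{i(x,x')+3}$, and their theorem gives
$$\mathbb E\big[2^{i(x,x')}\big]=O(\log n)\cdot\mathrm{DIST}(x,x')$$
(see Williamson & Shmoys, 2011, Section 8.5).

Choose integers $i_0,i_1$ so that all distances lie in $[2^{i_0+1},2^{i_1}]$. Place $x$ at the leaf $(\ell_{i_1}(x),\dots,\ell_{i_0}(x))$ of the prefix tree of all such sequences over $P$. The last coordinate of this leaf is $x$ itself. Order the children by fixed names of the points, and run Algorithm 2 with fresh randomness. Tree distances are proportional to $2^{i(x,x')}$ up to a factor 2, so the ratio is $O(\log n)$.

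Enlarging $[i_0,i_1]$ shifts all ranks equally and leaves the output unchanged. We may therefore use the same tree, order and $\rho$ for $P$ and $P\setminus\{y\}$.

Deleting $y$ changes the leaf of $x\ne y$ only if $y$ comes first among the points within distance $\mathrm{DIST}(x,y)$ of $x$. If $y$ is the $l$-th nearest point to $x$, counting $x$ itself, this has probability at most $1/l$. For a uniformly random $y$, at most $\ln n$ points thus change leaf in expectation.

Delete $y$ and these points one at a time, and then insert the points at their new leaves. By Theorem 5.1, each step changes the $n$ levels by $O(n\log n)$ in total, in expectation. The expected number of steps is at most $1+2\ln n$. The triangle inequality gives $\sum_{k\le n}\beta_k=O(n\log^2n)$. ∎
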